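\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hypothesis}[thm]{Hypothesis}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HN}{\mathcal H_N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Sp}{Spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title{Outliers and gaps in the spectrum of log-concave random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an $N\times N$ Hermitian matrix whose entries are jointly log-concave, with bounded mean and covariance $O(1/N)$. We assume no independence and no symmetry. We show that, with high probability, $X$ has no eigenvalue in the middle of a fixed interval $I$ of length $\delta\le 1$ unless $\|\E\one_I(X)\|\ge c\delta^C$. We also show that the number of eigenvalues above a macroscopic gap equals the number of positive eigenvalues of the expected truncated resolvent. Thus outliers and gaps are always tied to deterministic directions. We apply this to Wishart matrices with comparable dimensions and jointly log-concave data of bounded covariance, invariant under signed permutations of rows and of columns. If a limiting spectral law exists, its support is an interval and the spectrum converges to it. The proofs use localization to needles of high dimension and the recent solution of the Kannan--Lov\'asz--Simonovits conjecture.
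\end{abstract}

\section{Introduction}

Let $Y$ be a random $n\times m$ matrix, with $m$ and $n$ comparable, and let
\begin{equation}\label{Wis}
Z=\frac1n YY^T .
\end{equation}
For i.i.d.\ centered entries with four moments, the spectral measure of $Z$ converges to the Marchenko--Pastur law \cite{MP}, and the extreme eigenvalues converge to its edges \cite{BY}. For linear images of such data, Bai and Silverstein showed that the gaps of the limiting support contain no eigenvalue \cite{BS0}, and they determined how many eigenvalues lie on each side of a gap \cite{BS1}.

Pajor and Pastur \cite{PP} extended the Marchenko--Pastur theorem to independent isotropic log-concave columns. Guionnet and Richard \cite{GR} then asked whether this kind of dependence can produce outliers. They showed that it cannot for i.i.d.\ uniformly log-concave columns with exchangeable coordinates, under an additional convergence assumption. Chafa\"i and Tikhomirov \cite{CT} treated all i.i.d.\ isotropic log-concave columns. Rigidity and Tracy--Widom fluctuations are now known in that setting as well \cite{BX,CL,MFM}.

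All these works use the independence of the columns. Other results on the absence of outliers rely on another structure, such as a Gaussian law \cite{HT,BBvH}, decay of correlations \cite{AEKS}, or a unitarily invariant model with a suitable convex potential \cite{GS,JNP}. In each case the structure determines the limiting spectrum. For a general log-concave matrix no such description is available. The spectrum is not determined by the covariance, and there can be outliers even when the law is isotropic (Section \ref{examples}).

We answer the question of \cite{GR} for log-concave matrices with bounded mean and covariance $O(1/N)$, without further structure. Such a matrix may have outliers, but their eigenvectors have a macroscopic overlap with deterministic directions. Likewise, a gap requires a deterministic splitting of the underlying space. Outliers and gaps can therefore be read from expectations. In particular they are excluded by the symmetry of a finite group, as soon as that group acts irreducibly.

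\subsection{Statement of the results}

We denote by $\HN$ the space of $N\times N$ Hermitian matrices, by $\|\cdot\|$ the operator norm, and by $\|\cdot\|_2$ the Hilbert--Schmidt norm, which makes $\HN$ a Euclidean space. We write $\tr=N^{-1}\Tr$. A log-concave law may be carried by an affine subspace, so real symmetric matrices are included. Unless otherwise stated, $c$ and $C$ are positive universal constants which may change from line to line.

\begin{hypothesis}\label{H1}
$X$ is a random element of $\HN$ with a log-concave law, $\|\E X\|\le1$, and
\[
\Var(\Tr AX)\le \frac1N\|A\|_2^2\qquad\text{for all }A\in\HN .
\]
\end{hypothesis}

The covariance bound is that of a Wigner matrix. Other constants in the two bounds are handled by rescaling $X$. Our results are stated in terms of the expected spectral projections
\[
\rho(J)=\E\,\one_J(X),\qquad J\subset\R .
\]
For a deterministic unit vector $u$, the number $\langle u,\rho(J)u\rangle$ is the expected squared overlap of $u$ with the eigenvectors whose eigenvalues lie in $J$. An outlier with a uniformly distributed eigenvector would contribute only $1/N$ to $\|\rho(J)\|$. Our main theorem rules out such eigenvalues.

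\begin{thm}\label{main}
There are universal constants $c,C>0$ such that, under Hypothesis \ref{H1}, for all $x\in\R$ and $\delta\in(0,1]$,
\[
\big\|\rho([x-\delta,x+\delta])\big\|\le c\,\delta^{C}
\quad\Longrightarrow\quad
\PP\big(\dist(x,\Sp X)\le\delta/4\big)\le Ce^{-c\delta\sqrt N}.
\]
\end{thm}

The threshold does not depend on $N$. In the other direction, $\|\rho(J)\|$ is at most the probability that $J$ contains an eigenvalue. By concentration, it follows that for fixed $\delta$, with probability tending to one, $\Sp X$ is within Hausdorff distance $3\delta$ of the deterministic set $\{x:\|\rho([x-\delta,x+\delta])\|>c\delta^C\}$.

Our second result counts the eigenvalues on each side of a gap. Call $x$ a \emph{$\delta$-gap} if $\PP(\dist(x,\Sp X)\ge2\delta)\ge1/2$, and put $g_x(y)=(y-x)^{-1}\one_{|y-x|\ge\delta}$.

\begin{thm}\label{sep}
For every $R\ge1$ there are $c,C>0$ such that the following holds under Hypothesis \ref{H1}, for $N\ge C$ and $N^{-c}\le\delta\le1$.
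\begin{enumerate}
\item[(i)] Let $x\in[-R,R]$ be a $\delta$-gap. Then $\E g_x(X)$ has no eigenvalue in $(-c\delta,c\delta)$. Let $k(x)$ be its number of positive eigenvalues. With probability at least $1-Ce^{-c\delta\sqrt N}$, exactly $k(x)$ eigenvalues of $X$ are larger than $x$.
\item[(ii)] If $x<x'$ are two such gaps, then $\rho([x,x'])$ has at least $k(x)-k(x')$ eigenvalues larger than $c\delta^2$.
\end{enumerate}
\end{thm}

Thus a group of $r$ eigenvalues lying between two gaps is tied to a deterministic subspace of dimension $r$. For Wishart matrices we obtain support convergence with no independence between the columns.

\begin{cor}\label{wishart}
Fix $K\ge1$. For each $n$, let $Y$ be a centered log-concave real $n\times m$ matrix with $n\le m\le Kn$, whose covariance as a vector of $\R^{nm}$ has norm at most $K$. Assume that its law is invariant under $Y\mapsto UYV^T$ for all $(U,V)$ in a subgroup of $O(n)\times O(m)$ which acts irreducibly on $\R^n$ and on $\R^m$. Let $s_1\ge\dots\ge s_n$ be the singular values of $Y/\sqrt n$.
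\begin{enumerate}
\item[(a)] There is $c=c(K)>0$ such that, almost surely, $\max_i(s_i-s_{i+1})\le n^{-c}$ for all large $n$.
\item[(b)] If the expected spectral measure of \eqref{Wis} converges weakly, then the support of its limit is an interval $[\lambda_-,\lambda_+]$. Almost surely, $\Sp Z$ converges to this interval in Hausdorff distance.
\end{enumerate}
\end{cor}

Signed permutations of rows and of columns satisfy the symmetry assumption. If rows and columns are only separately exchangeable, the corollary applies to the compression of $Y$ to vectors of zero sum, since the symmetric group acts irreducibly on them. The limit in (b) need not be the Marchenko--Pastur law.

Theorem \ref{main} also reduces the upper bound in strong convergence to a statement about expectations.

\begin{cor}\label{poly}
For each $N$, let $\mathbf X=(X_1,\dots,X_k)$ be a jointly log-concave tuple of matrices, each satisfying Hypothesis \ref{H1}. Some of them may be deterministic. Let $\mathbf x$ be a $k$-tuple of self-adjoint elements of a unital $C^*$-algebra. If
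\[
\limsup_{N}\|\E P(\mathbf X)\|\le\|P(\mathbf x)\|
\]
for every noncommutative polynomial $P$, then almost surely $\limsup_N\|P(\mathbf X)\|\le\|P(\mathbf x)\|$ for every $P$.
\end{cor}

We use the proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture, for which we cite the preprint \cite{BKL}. If the law of $X$ has a potential with Hessian at least $cN$, which is the type of convexity assumed in \cite{GR}, the Brascamp--Lieb inequality can be used instead. We have not tried to optimize any exponent.

\subsection{Strategy of the proof}

Concentration of measure alone does not imply Theorem \ref{main} (Section \ref{examples}). We use a stronger property of uniformly log-concave laws: they can be localized to affine subspaces, called needles, without losing the Poincar\'e inequality. A matrix which ranges over a needle of dimension much smaller than $N^2$ is close to a deterministic matrix perturbed in few rows and columns, and can be analyzed directly.

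Let $\mathcal U$ be the class of probability measures on $\R^p$ which have a density $e^{-|y|^2/2-W(y)}$ on some affine subspace, with $W$ convex and possibly infinite. Consider
\begin{equation}\label{model}
X=A_0+\sum_{\alpha=1}^p\xi_\alpha A_\alpha,\qquad
\mathrm{Law}(\xi)\in\mathcal U,\qquad
\Big\|\sum_{\alpha=1}^p y_\alpha A_\alpha\Big\|_2\le v|y|\quad(y\in\R^p),
\end{equation}
where the $A_\alpha\in\HN$ are deterministic. For $\im z>0$ we put $G=(X-z)^{-1}$ and $M=M(z)=\E G$. The first product of localization is the following inequality.

\begin{thm}\label{dyson}
Assume \eqref{model}, and let $\eta=\im z>0$, $u\in\mathbb C^N$ and $b=Mu$. Then
\[
\E|Gu-b|^2\le\sum_{\alpha=1}^p\E|GA_\alpha b|^2+5v^2\sqrt N\,\eta^{-3}|b||u| .
\]
\end{thm}

The Poincar\'e inequality gives such a bound with the random vector $Gu$ in place of $b$ on the right, and that bound is useless near the spectrum. To see the meaning of Theorem \ref{dyson}, define the self-energy by
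\[
\Sigma(z)=\E X-z-M(z)^{-1}.
\]
The matrix Dyson equation, which describes Gaussian matrices with small $v$, reads $\Sigma=\sum_\alpha A_\alpha MA_\alpha$. Theorem \ref{dyson} says that its imaginary part survives as an inequality, up to an error term; see \eqref{dys2}.

We apply localization to the two quantities
\[
a(J)=\|\rho(J)\|,\qquad \eps(J)=\tr\rho(J)\le a(J),
\]
under the following normalization.

\begin{hypothesis}\label{H2}
$X$ is log-concave, $\|X\|\le1$ almost surely, and $\Var F(X)\le N^{-1}\E|\nabla F(X)|^2$ for every locally Lipschitz $F:\HN\to\R$.
\end{hypothesis}

In the next two propositions, $|x|\le2$, $r\ge0$, $\delta>0$, $r+\delta\le1$, and
\[
I=[x-r-\delta,x+r+\delta],\qquad I'=[x-r,x+r].
\]

\begin{prop}\label{Pa}
Under Hypothesis \ref{H2},
\[
a(I')\le C\delta^{-2}a(I)^2+C\delta^{-4}\big(\eps(I)+N^{-1}\big)^{1/80}.
\]
\end{prop}

\begin{prop}\label{Pe}
Under Hypothesis \ref{H2}, if $a(I)\le2^{-10}\delta^2$ and $\max\{\eps(I),(2N)^{-1}\}\le\eps\le1$, then
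\[
\eps(I')\le C\delta^{-16}\eps^{9/8}.
\]
\end{prop}

Proposition \ref{Pe} has no additive error. An iteration in the manner of De Giorgi can therefore bring the expected number of eigenvalues below one.

\begin{proof}[Proof of Theorem \ref{main}]
First assume Hypothesis \ref{H2}. We claim that if $a([x-\delta,x+\delta])\le c\delta^{3200}$, with $c$ small, then
\begin{equation}\label{half}
\PP\big(\dist(x,\Sp X)>\delta/2\big)\ge1/2 .
\end{equation}
We may assume $|x|\le2$. Let $\delta_j=2^{-j-2}\delta$, $r_0=\delta$, $r_{j+1}=r_j-\delta_j$ and $I_j=[x-r_j,x+r_j]$. Note that $r_j>\delta/2$. Put
\[
e_*=(2N)^{-1/100},\qquad e_j=\max\{a(I_j),\ \eps(I_j)^{1/100},\ e_*\}.
\]
If $e_j\le2^{-10}\delta_j^2$, then Proposition \ref{Pa} and Proposition \ref{Pe} with $\eps=e_j^{100}$ give
\[
e_{j+1}\le\max\{e_*,\ C_1\delta_j^{-4}e_j^{9/8}\}.
\]
Choose $c_0\le2^{-10}$ with $2^{32}C_1c_0^4\le1$, and suppose that $e_j>e_*$ for every $j$. Our assumption gives $e_0\le a(I_0)^{1/100}\le(c_0\delta_0)^{32}$. By induction $e_j\le(c_0\delta_j)^{32}$ for all $j$, which contradicts $e_j>e_*$. Hence $e_j=e_*$ for some $j$. The expected number of eigenvalues in $I_j$ is then at most $1/2$, which proves \eqref{half}.

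Under Hypothesis \ref{H1}, Lemma \ref{normalize} reduces us to the previous case. We condition on an event of probability at least $1/2$, which multiplies $\rho$ by at most $2$, and we divide $X$ by a universal constant. For the original law, the event in \eqref{half} therefore has probability at least $1/4$. The concentration inequality \eqref{conc} finishes the proof.
\end{proof}

\section{Preliminary results}

Inner products are antilinear in the first variable. The variance of a random vector $w$ is $\Var w=\E|w-\E w|^2$.

Assume \eqref{model}. By duality, $\sum_\alpha|\Tr A_\alpha S|^2\le v^2\|S\|_2^2$ for Hermitian $S$, and hence for every complex matrix $S$. Applying this to the product of a vector $b$ with each row of a matrix $T$, we get
\begin{equation}\label{flat}
\sum_{\alpha=1}^p|TA_\alpha b|^2\le v^2\|T\|_2^2\,|b|^2 .
\end{equation}
In particular $\sum_\alpha A_\alpha TA_\alpha\le v^2\Tr T$ when $T\ge0$.

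\subsection{Localization with a matrix constraint}

The next lemma is a variant of the localization lemma of Lov\'asz and Simonovits \cite{LS}, in the form with several constraints due to Fradelizi and Gu\'edon \cite{FG}. We add a semidefinite constraint, whose active directions are counted as in semidefinite programming \cite{Pat}.

\begin{lemma}\label{needle}
Let $\mu\in\mathcal U$ be supported in a compact convex set $K$. Let $F:K\to\R^k$ and $\Phi:K\to\HN$ be continuous, let $h:K\to\R$ be bounded and upper semicontinuous, and let $\Lambda\in\HN$ satisfy $\mu(\Phi)\le\Lambda$. Then there is $\nu\in\mathcal U$, supported in $K$, such that
\[
\nu(F)=\mu(F),\qquad\nu(\Phi)\le\Lambda,\qquad\nu(h)\ge\mu(h),
\]
and whose support has affine dimension $d\le k+2N\dim\ker(\Lambda-\nu(\Phi))$.
\end{lemma}

\begin{proof}
Log-concave probability measures on $K$ form a weakly compact set \cite{Bor}. Multiplying by $e^{-|y|^2/2}$ and normalizing, we see that the elements of $\mathcal U$ supported in $K$ do too. Among those satisfying the two constraints, the maximizers of $\nu(h)$ form a nonempty compact set. Choose a maximizer $\nu$ whose barycenter $\bar y$ has the largest norm. Let $P$ be the projection onto $\ker(\Lambda-\nu(\Phi))$.

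Suppose that $d$ exceeds the stated bound. Then there is $\theta\ne0$, parallel to the affine hull of the support, such that $\ell(y)=\langle\theta,y-\bar y\rangle$ satisfies
\[
\nu(\ell F)=0,\qquad\nu(\ell\Phi)P=0 .
\]
For small $s>0$, the measures $\nu_\pm=(1\pm s\ell)\nu$ belong to $\mathcal U$, because a positive affine function is log-concave. They satisfy both constraints, because the Hermitian matrix $\nu(\ell\Phi)$ vanishes on the kernel of $\Lambda-\nu(\Phi)$. Their average is $\nu$, so both are maximizers. Their barycenters are $\bar y\pm s\Cov(\nu)\theta$, with $\Cov(\nu)\theta\neq0$. One of them has a larger norm than $\bar y$, a contradiction.
\end{proof}

Suppose that $\xi$ in \eqref{model} has law $\nu$. After a rotation of $\R^p$ we can write
\begin{equation}\label{BY}
X=B+Y,\qquad B=\E_\nu X,\qquad Y=\sum_{\alpha=1}^d\xi_\alpha A_\alpha,
\end{equation}
with $\xi$ centered. The rotation preserves the bound in \eqref{model} and the sum in \eqref{flat}. By the Brascamp--Lieb inequality \cite{BL}, $\xi$ satisfies the Poincar\'e inequality in $\R^d$ with constant $1$. In particular $\E|\sum_\alpha\xi_\alpha h_\alpha|^2\le\sum_\alpha|h_\alpha|^2$ for vectors $h_\alpha$ of any Hilbert space.

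\subsection{Conditioning on a noisy observation}

We pass from log-concave to uniformly log-concave laws by one step of Eldan's stochastic localization \cite{El}. Assume Hypothesis \ref{H2}. Let $L\ge1$ and $v^2=L/N$, and put $\Theta=X+v\Gamma$, where $\Gamma$ is an independent standard Gaussian vector of $\HN$. We write $\E_\Theta$ for conditional expectation given $\Theta$.

The conditional law of $X$ has density proportional to $e^{-\|X-\Theta\|_2^2/2v^2}$ with respect to the law of $X$. It is therefore of the form \eqref{model}, with $(A_\alpha/v)$ an orthonormal basis of $\HN$. The following contraction property is known \cite{KO}, and we include its short proof.

\begin{lemma}\label{channel}
For every bounded function $f$ with values in a Euclidean space,
\[
\Var\big(\E_\Theta f(X)\big)\le L^{-1}\Var f(X).
\]
\end{lemma}

\begin{proof}
We may take $f$ real and centered. Write $\E_\Theta f(X)=g(\Theta)$ and $\tilde g(A)=\E g(A+v\Gamma)$. Then $\nabla\tilde g(A)=v^{-1}\E[\Gamma g(A+v\Gamma)]$, so $|\nabla\tilde g(A)|^2\le v^{-2}\E g(A+v\Gamma)^2$ by Bessel's inequality. Hypothesis \ref{H2} gives $\Var\tilde g(X)\le L^{-1}\E g(\Theta)^2$. We conclude by applying the Cauchy--Schwarz inequality to $\E g(\Theta)^2=\E[f(X)\tilde g(X)]$.
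\end{proof}

\subsection{The self-energy}

We have $\im M=\eta\,\E G^*G$, so $M$ is invertible. The definition of $\Sigma$ gives
\begin{equation}\label{ward}
\im M=M^*(\eta+\im\Sigma)M .
\end{equation}
Suppose now that $\|X\|\le1$. For $|\mathrm{Re}\,z|\le4$ and $\eta\le1$,
\begin{equation}\label{inv}
\im M\ge\eta/26,\qquad\|M^{-1}\|\le26/\eta .
\end{equation}
Let $X$ act by multiplication on the space of square integrable random vectors of $\mathbb C^N$, and split this space into constant and centered vectors. The Schur complement formula gives $\Sigma(z)=T^*(X^\circ-z)^{-1}T$, where $Tb=(X-\E X)b$ and $X^\circ$ is the compression of $X$ to centered vectors. Hence there is a positive matrix-valued measure $\sigma$ such that
\begin{equation}\label{sigma}
\Sigma(z)=\int\frac{\sigma(dy)}{y-z},\qquad\sigma(\R)=\E(X-\E X)^2\le1 .
\end{equation}

\section{The Dyson inequality and its consequences}

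\begin{proof}[Proof of Theorem \ref{dyson}]
By conditioning on large balls we may assume that $\xi$ is bounded. Apply Lemma \ref{needle} with
\[
F=Gu\in\R^{2N},\qquad\Phi=0,\qquad\Lambda=1,\qquad h=|Gu-b|^2-\sum_{\alpha=1}^p|GA_\alpha b|^2 .
\]
This preserves $b=\E Gu$. It is therefore enough to prove the theorem for \eqref{BY} with $d\le2N$. From now on $\E$ and $M$ refer to the needle.

Put $w=Gu$, so that $|w|\le|u|/\eta$. Let $X'=B+Y'$ be an independent copy of $X$, with resolvent $G'$. Averaging the identity $G=G'+G'(Y'-Y)G$ over $X'$ gives
\[
w=b+Hw-MYw,\qquad H=\E[GY],\qquad\|H\|_2\le v\sqrt d/\eta .
\]
We take the inner product with the centered vector $Yb$ and obtain
\begin{equation}\label{exp}
\E\langle Yb,w\rangle+\E\langle Yb,MYb\rangle
=\E\langle H^*Yb,w\rangle-\E\langle YM^*Yb,w-b\rangle .
\end{equation}
By \eqref{flat}, $\E|TYb|^2\le v^2\|T\|_2^2|b|^2$ for every deterministic $T$. In particular $\E|H^*Yb|^2\le v^4d\,|b|^2/\eta^2$. The same bound, \eqref{flat} and the Poincar\'e inequality give
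\begin{align*}
\Var(YM^*Yb)&\le2\sum_{\alpha\le d}\E|A_\alpha M^*Yb|^2+2\sum_{\alpha\le d}\E|YM^*A_\alpha b|^2\\
&\le2v^2|b|^2\Big(\sum_{\alpha\le d}\|A_\alpha M^*\|_2^2+\E\|YM^*\|_2^2\Big)\le4v^4d\,|b|^2/\eta^2 .
\end{align*}
Since $w-b$ is centered, the right side of \eqref{exp} has modulus at most $3v^2\sqrt d\,|b||u|/\eta^2$.

On the other hand, $u=\E(X-z)w=(B-z)b+\E Yw$, and $\im\langle b,u\rangle=-\eta\E|w|^2$. Therefore
\[
\eta\Var w=-\im\E\langle Yb,w\rangle\le\E\langle Yb,(\im M)Yb\rangle+3v^2\sqrt{2N}\,|b||u|/\eta^2 .
\]
The first term on the right is at most $\sum_\alpha\langle A_\alpha b,(\im M)A_\alpha b\rangle=\eta\sum_\alpha\E|GA_\alpha b|^2$. Dividing by $\eta$ completes the proof.
\end{proof}

By \eqref{ward}, $\langle b,(\im\Sigma)b\rangle=\eta\Var(Gu)$. Since $b=Mu$ is arbitrary, Theorem \ref{dyson} yields the matrix inequality
\begin{equation}\label{dys2}
\im\Sigma\le\sum_{\alpha=1}^p A_\alpha(\im M)A_\alpha+5v^2\sqrt N\,\eta^{-2}\|M^{-1}\| .
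\end{equation}
We deduce that $\im\Sigma$ is small wherever there are few eigenvalues.

\begin{lemma}\label{self}
Assume Hypothesis \ref{H2}. Let $|x|\le3$ and $\delta,\eta\in(0,1]$. If
\[
\eps([x-\delta,x+\delta])+N^{-1}\le\eta^{80},
\]
then $\im\Sigma(x+i\eta)\le C\eta\delta^{-2}$. Consequently $\im M\le C\eta\delta^{-2}M^*M$ at $x+i\eta$.
\end{lemma}

\begin{proof}
If $\eta\ge\delta$, the bound follows from \eqref{sigma}. Assume $\eta<\delta$, and put
\[
L=\eta^{-8},\qquad h=N^{-1/8}\le\eta^{10},\qquad J=[x-\delta/2,x+\delta/2].
\]
A subscript $\Theta$ refers to the conditional law used in Lemma \ref{channel}. By \eqref{dys2}, \eqref{flat} and \eqref{inv}, for $s\in J$,
\[
\im\Sigma_\Theta(s+ih)\le L\,\im\tr M_\Theta(s+ih)+CLN^{-1/2}h^{-3}.
\]
Note that $N^{-1/2}h^{-3}=h$. The integral $\int_J\im(y-s-ih)^{-1}ds$ is at least $c$ for $y\in J$, is at most $\pi$ for all $y$, and is at most $4h/\delta$ for $|y-x|>\delta$. Integrating over $s\in J$ therefore gives
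\[
\sigma_\Theta(J)\le CL\big(\eps_\Theta([x-\delta,x+\delta])+h/\delta\big).
\]
At $z=x+i\eta$, formula \eqref{sigma} gives $\im\Sigma_\Theta\le\sigma_\Theta(J)/\eta+4\eta/\delta^2$. Taking expectations,
\[
\E\,\im\Sigma_\Theta\le C\eta^{-9}(\eta^{80}+\eta^{10}/\delta)+4\eta/\delta^2\le C\eta/\delta^2 .
\]
It remains to compare $\Sigma_\Theta$ with $\Sigma$. We have $\im\Sigma-\im\Sigma_\Theta=\im(M_\Theta^{-1}-M^{-1})$. For a deterministic unit vector $b$, \eqref{inv} and Lemma \ref{channel} give
\[
\E|(M_\Theta^{-1}-M^{-1})b|\le\frac C\eta\,\E|(M-M_\Theta)M^{-1}b|\le C\eta^{-3}L^{-1/2}=C\eta .
\]
This proves the first assertion. The second follows from \eqref{ward}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pa}]
Let $\eta=(\eps(I)+N^{-1})^{1/80}$. There is nothing to prove if $\eta>\delta$, so assume $\eta\le\delta$. Let $J=[x-r-\delta/2,x+r+\delta/2]$. Lemma \ref{self} applies at each $s\in J$, with $\delta/2$ in place of $\delta$. For a unit vector $u$ we get
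\[
\langle u,\rho(I')u\rangle\le C\int_J\langle u,\im M(s+i\eta)u\rangle\,ds\le C\eta\delta^{-2}\int_J|M(s+i\eta)u|^2ds .
\]
Put $M_1(s)=\int_I(y-s-i\eta)^{-1}\rho(dy)$. Then $\|M(s+i\eta)-M_1(s)\|\le2/\delta$ for $s\in J$. The real and imaginary parts of the kernel $(y-i\eta)^{-1}$ have Fourier transforms of equal modulus. Moreover $0\le\im M_1\le a(I)/\eta$ and $\int_\R\im M_1\,ds=\pi\rho(I)$. By Plancherel's theorem,
\[
\int_\R|M_1u|^2ds\le4\int_\R|(\im M_1)u|^2ds\le4\pi a(I)^2/\eta .
\]
Hence $a(I')\le C\delta^{-2}a(I)^2+C\eta\delta^{-4}$.
\end{proof}

\section{Counting the eigenvalues}

This section proves Proposition \ref{Pe}. Let $\varphi:\R\to[0,1]$ be $2/\delta$-Lipschitz, equal to $1$ on $[x-r-\delta/2,x+r+\delta/2]$ and to $0$ outside $I$. Put $\gamma=2^{-9}\delta^2$, so that $\E\varphi(X)\le\gamma/2$. Let $n(X)$ be the number of eigenvalues of $X$ in $I'$. This function is upper semicontinuous because $I'$ is closed. We use two parameters $L\ge1$ and $\theta\le1$, to be chosen at the end.

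\medskip\noindent\emph{Step 1. Choice of a needle.}
Condition on $\Theta$ as in Lemma \ref{channel}, with $v^2=L/N$. Let $s$ be the number of eigenvalues of $\E_\Theta\varphi(X)$ larger than $\gamma$, and let
\[
T=\E_\Theta\Tr\varphi(X)+N\eps\ge1/2 .
\]
Let $\Lambda$ be obtained from $\E_\Theta\varphi(X)$ by raising to $\gamma$ all the eigenvalues below $\gamma$. Then $\Lambda-\gamma$ is nonnegative and has rank $s$.

Apply Lemma \ref{needle} to the conditional law, with $F=\Tr\varphi(X)$, $\Phi=\varphi(X)$ and $h=n(X)$. We obtain a needle $\nu$ such that $\|X\|\le1$ on its support and
\begin{equation}\label{nu}
\E_\nu\Tr\varphi(X)\le T,\qquad\E_\nu\varphi(X)\le\Lambda,\qquad\E_\Theta n(X)\le\E_\nu n(X).
\end{equation}
On the kernel of $\Lambda-\E_\nu\varphi(X)$, the quadratic form $\E_\nu\varphi(X)$ is at least $\gamma$. This kernel thus has dimension at most $T/\gamma$, and
\[
d\le1+2NT/\gamma\le3NT/\gamma .
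\]

\medskip\noindent\emph{Step 2. The randomness is carried by few rows and columns.}
Write $X=B+Y$ as in \eqref{BY}, and put
\[
Q=\sum_{\alpha\le d}A_\alpha^2,\qquad D=\Tr Q\le v^2d\le C\delta^{-2}LT .
\]
Note that $\E_\nu\|Y\|_2^2\le D$. Let $\mathcal E$ be the spectral subspace of $Q$ for the eigenvalues larger than $\theta^2$, so that $\dim\mathcal E\le D/\theta^2$. A prime will denote compression to $\mathcal E^\perp$.

The matrix $Q_1=\sum_{\alpha\le d}(A_\alpha')^2$ satisfies $\E_\nu(Y')^2\le Q_1\le\theta^2$ and $\Tr Q_1\le D$. By the Poincar\'e inequality,
\begin{equation}\label{four}
\E_\nu\Tr(Y')^4\le\|\E_\nu(Y')^2\|_2^2+\sum_{\alpha\le d}\E_\nu\|A'_\alpha Y'+Y'A'_\alpha\|_2^2\le5\theta^2D .
\end{equation}

Let $\mathcal E_1\subset\mathcal E^\perp$ be the spectral subspace of $B'$ for the interval $[x-r-\delta/4,x+r+\delta/4]$. To bound its dimension, fix a realization of $X$. Consider the vectors $w\in\mathcal E_1$ which satisfy $(X-x)w\in\mathcal E^\perp$ and are orthogonal to the eigenvectors of $Y'$ with eigenvalues of modulus larger than $\delta/4$. They form a subspace of $\mathcal E_1$ of codimension at most $\dim\mathcal E+16\delta^{-2}\|Y\|_2^2$. On this subspace,
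\[
|(X-x)w|=|(B'-x)w+Y'w|\le(r+\delta/2)|w| .
\]
By the min-max principle, its dimension is at most $\Tr\varphi(X)$. Taking expectations, we find that the subspace $\mathcal F=\mathcal E\oplus\mathcal E_1$, which is deterministic under $\nu$, satisfies
\begin{equation}\label{dimF}
\dim\mathcal F\le2D/\theta^2+16D/\delta^2+T\le C\delta^{-4}\theta^{-2}LT .
\end{equation}
Let $P$ be the projection onto $\mathcal F$, and $P^\perp=1-P$.

\medskip\noindent\emph{Step 3. Most eigenvectors overlap with $\mathcal F$.}
Let $\mathcal V$ be the spectral subspace of $X$ for $I'$. Let $\mathcal V_0$ consist of those $w\in\mathcal V$ for which $P^\perp w$ is orthogonal to the eigenvectors of $Y'$ with eigenvalues of modulus larger than $\delta/8$. Then
\[
\dim\mathcal V_0\ge n(X)-(8/\delta)^4\Tr(Y')^4 .
\]
The space $\mathcal F^\perp$ is invariant under $B'$, and $|B'-x|\ge r+\delta/4$ on it. Moreover
\[
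P^\perp(X-x)w=(B'-x)P^\perp w+P^\perp Y'P^\perp w+P^\perp XPw .
\]
For $w\in\mathcal V_0$ this gives
\[
(r+\delta/4)|P^\perp w|\le r|w|+(\delta/8)|w|+|Pw| .
\]
Since $|P^\perp w|\ge|w|-|Pw|$ and $r+\delta\le1$, we get $|Pw|\ge\delta|w|/16$, that is, $|Pw|^2\ge2\gamma|w|^2$.

Let $P_{\mathcal V}$ be the projection onto $\mathcal V$. The matrices $P_{\mathcal V}PP_{\mathcal V}$ and $PP_{\mathcal V}P$ have the same nonzero eigenvalues, and $P_{\mathcal V}\le\varphi(X)$. Hence $P\varphi(X)P$ has at least $\dim\mathcal V_0$ eigenvalues not smaller than $2\gamma$. By \eqref{nu}, $P\,\E_\nu\varphi(X)P$ has at most $s$ eigenvalues larger than $\gamma$. The difference of these two matrices therefore has at least $\dim\mathcal V_0-s$ eigenvalues not smaller than $\gamma$. Thus
\[
n(X)\le s+(8/\delta)^4\Tr(Y')^4+\gamma^{-2}\big\|P\big(\varphi(X)-\E_\nu\varphi(X)\big)P\big\|_2^2 .
\]
In an orthonormal basis of $\mathcal F$, each entry of $P\varphi(X)P$ is a $2v/\delta$-Lipschitz function of $\xi$. The last squared norm thus has expectation at most $Cv^2\delta^{-2}(\dim\mathcal F)^2$. With \eqref{nu}, \eqref{four} and \eqref{dimF}, we obtain
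\begin{equation}\label{cond}
\E_\Theta n(X)\le s+C\delta^{-6}\theta^2LT+C\delta^{-14}\theta^{-4}L^3T^2/N .
\end{equation}
This inequality holds for every $\Theta$ and no longer involves the needle.

\medskip\noindent\emph{Step 4. Averaging over $\Theta$.}
Since $\E\varphi(X)\le\gamma/2$, Lemma \ref{channel} gives
\[
\E s\le4\gamma^{-2}\,\E\|\E_\Theta\varphi(X)-\E\varphi(X)\|_2^2
\le4\gamma^{-2}L^{-1}\E\Tr\varphi(X)^2\le C\delta^{-4}N\eps/L .
\]
We have $\E T\le2N\eps$. Hypothesis \ref{H2} gives $\Var\Tr\varphi(X)\le4\delta^{-2}$, and $N\eps\ge1/2$, so that $\E T^2\le C\delta^{-2}N^2\eps^2$. Taking expectations in \eqref{cond} and dividing by $N$, we find
\[
\eps(I')\le C\delta^{-16}\eps\,\big(L^{-1}+\theta^2L+\theta^{-4}L^3\eps\big).
\]
The choice $L=\eps^{-1/8}$ and $\theta=1/L$ proves Proposition \ref{Pe}.\qed

\section{Exact separation and applications}

We first show that the expected resolvent cannot degenerate in a gap.

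\begin{lemma}\label{nondeg}
Assume Hypothesis \ref{H2}, with $N\ge C$. Let $|x|\le1$ and $N^{-1/400}\le\delta\le1$. If $\PP(\dist(x,\Sp X)<\delta)\le1/N$, then $|\E g_x(X)u|\ge c\delta|u|$ for all $u\in\mathbb C^N$.
\end{lemma}

\begin{proof}
Let $\eta=(2/N)^{1/80}$ and $M=M(x+i\eta)$. By \eqref{inv} and Lemma \ref{self}, applied with $\delta/2$, we have $\eta/26\le\im M\le C\eta\delta^{-2}M^*M$. Hence $|Mu|\ge c\delta|u|$. On the other hand,
\[
\|M-\E g_x(X)\|\le\eta\delta^{-2}+N^{-1}(\eta^{-1}+\delta^{-1})\le CN^{-1/200}\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sep}]
By \eqref{conc}, the probability $q$ of the event $\{\dist(x,\Sp X)<\delta\}$ is at most $Ce^{-c\delta\sqrt N}$. The conditioning in Lemma \ref{normalize} changes $\E g_x(X)$ by at most $C\delta^{-1}e^{-c\sqrt N}$. After this conditioning and a rescaling, we may assume Hypothesis \ref{H2} and $|x|\le1$. Lemma \ref{nondeg} then gives the first assertion of (i).

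To count the eigenvalues, we deform $\E g_x(X)$ continuously into $g_x(X)$. Write $X=\E X+\mathcal T\xi$, where $\xi$ is isotropic and log-concave in $\R^{N^2}$ and $\mathcal T$ is a linear map of norm at most $N^{-1/2}$. If $X$ is degenerate, we complete $\xi$ with independent Gaussian coordinates. Let $\E_t$ and $\PP_t$ denote conditioning on $(s\xi+\beta_s)_{s\le t}$, where $\beta$ is an independent Brownian motion. The conditional laws are log-concave and depend continuously on $t$ in total variation.

By Theorem \ref{covproc}, with probability $1-o(1)$ the conditional covariance of $\xi$ is at most $C\log^2N$ for all $t\ge0$. By Theorem \ref{KLS}, the conditional law of $X/(C\log N)$ then satisfies Hypothesis \ref{H2} for all $t$. By Doob's inequality, with probability at least $1-Nq$,
\[
\sup_{t\ge0}\PP_t\big(\dist(x,\Sp X)<\delta\big)\le1/N .
\]
On these two events, Lemma \ref{nondeg} applied to $X/(C\log N)$ shows that $\E_tg_x(X)$ is invertible for every $t$. This bounded martingale is continuous and converges to $g_x(X)$, which equals $(X-x)^{-1}$ with probability $1-q$. Its number of positive eigenvalues is therefore constant on $[0,\infty]$, with probability $1-o(1)$.

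Return to the original law, let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $X$, and let $k=k(x)$. We have shown that $\lambda_k\ge x+\delta$ and $\lambda_{k+1}\le x-\delta$ with probability $1-o(1)$, where $\lambda_0=\infty$ and $\lambda_{N+1}=-\infty$. Applying \eqref{conc} to these two eigenvalues proves (i).

For (ii), intersect the positive spectral subspace of $\E g_x(X)$ with the negative spectral subspace of $\E g_{x'}(X)$. The intersection has dimension at least $k(x)-k(x')$. On it, $\E(g_x-g_{x'})(X)\ge2c\delta$ as a quadratic form. We also have the pointwise bound
\[
g_x-g_{x'}\le2\delta^{-1}\big(\one_{[x,x']}+\one_{(x-\delta,x+\delta)}+\one_{(x'-\delta,x'+\delta)}\big).
\]
The last two indicators contribute at most $C\delta^{-1}e^{-c\delta\sqrt N}$ to the expectation. Hence $\rho([x,x'])\ge c\delta^2/2$ on the intersection.
\end{proof}

\begin{proof}[Proof of Corollary \ref{wishart}]
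Constants may now depend on $K$. Up to a constant factor, the matrix
\[
W=\frac1{\sqrt n}\begin{pmatrix}0&Y^T\\Y&0\end{pmatrix}
\]
satisfies Hypothesis \ref{H1} with $N=n+m$. For real $f$, the matrix $\E f(W)$ is real symmetric and commutes with every $V\oplus U$ in the group. The medians of the $s_i$ are bounded, by Lemma \ref{norm}.

(a) Let $\delta=n^{-c}$ with $c$ small. Suppose that the medians of $s_i$ and $s_{i+1}$ differ by more than $6\delta$, for some $1\le i<n$. By concentration their midpoint $x$ is a $\delta$-gap, and with high probability $W$ has exactly $i$ eigenvalues above $x$. By Theorem \ref{sep}, the positive spectral subspace of $\E g_x(W)$ has dimension $i$. This is an invariant subspace of a sum of two irreducible representations, so its dimension is $0$, $n$, $m$ or $n+m$. We have reached a contradiction. Consecutive medians are therefore within $6\delta$. Concentration and the Borel--Cantelli lemma give (a), with a smaller $c$.

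(b) By irreducibility, the two diagonal blocks of $\rho(J)$ are scalar. Since $\rho(J)\ge0$, this gives $\|\rho(J)\|\le n^{-1}\Tr\rho(J)$. Let $S$ be the compact set of those $s\ge0$ for which $s^2$ lies in the limiting support. If $x>0$ is not in $S$, then $\|\rho([x-\delta,x+\delta])\|\to0$ for small $\delta$. By Theorem \ref{main}, Lemma \ref{norm} and the Borel--Cantelli lemma, almost surely the singular values stay bounded and all their limit points lie in $S\cup\{0\}$. By concentration, almost surely every point of $S$ is a limit of singular values.

Consider a subsequence along which $s_n\to\alpha$ and $s_1\to\beta$. By (a), $S\subset[\alpha,\beta]\subset S\cup\{0\}$. Since $S$ is closed and nonempty, $S=[\alpha,\beta]$. Together with (a), this proves (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{poly}]
We use the linearization theorem of Haagerup and Thorbj{\o}rnsen \cite{HT}. It reduces the claim to the following statement. For each pencil $\mathcal L(\mathbf x)=a_0\otimes1+\sum_ia_i\otimes x_i$ with $a_i\in\mathcal H_q$, and each $\delta>0$, almost surely
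\[
\Sp\mathcal L(\mathbf X)\subset\Sp\mathcal L(\mathbf x)+(-\delta,\delta)\qquad\text{for all large }N.
\]
Up to a constant factor, $\mathcal L(\mathbf X)$ satisfies Hypothesis \ref{H1} in dimension $qN$.

Let $J$ be a compact interval disjoint from $\Sp\mathcal L(\mathbf x)$, and let $\kappa>0$. Choose a real polynomial $f$ with $f\ge1$ on $J$ and $|f|\le\kappa$ on $\Sp\mathcal L(\mathbf x)$. Let $P_1,\dots,P_q$ be the diagonal entries of $f(\mathcal L)^2$. They are noncommutative polynomials with $\|P_i(\mathbf x)\|\le\kappa^2$. The norm of a nonnegative block matrix is at most the sum of the norms of its diagonal blocks, so
\[
\limsup_N\|\E\one_J(\mathcal L(\mathbf X))\|\le\limsup_N\sum_{i=1}^q\|\E P_i(\mathbf X)\|\le q\kappa^2 .
\]
As $\kappa$ is arbitrary, this limit is zero. Theorem \ref{main}, Lemma \ref{norm} and the Borel--Cantelli lemma give the required inclusion.
\end{proof}

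\section{Appendix}

\subsection{Concentration of measure}

We quote two results on log-concave measures. The first is the KLS conjecture. The proof in \cite[Theorem 1.1]{BKL} builds on a criterion of Song and Zhang; see also \cite{BK}.

\begin{thm}\label{KLS}
For every log-concave random vector $\xi$ and every locally Lipschitz function $F$,
\[
\Var F(\xi)\le C\|\Cov\xi\|\,\E|\nabla F(\xi)|^2 .
\]
\end{thm}

The second is the standard bound on the covariance process of stochastic localization \cite{KL}.

\begin{thm}\label{covproc}
Let $\xi$ be isotropic and log-concave in $\R^p$, $p\ge2$, and let $\beta$ be an independent standard Brownian motion. Let $\mathcal C_t$ be the conditional covariance of $\xi$ given $(s\xi+\beta_s)_{s\le t}$. Then $\|\mathcal C_t\|\le1/t$ for all $t>0$, and
\[
\PP\Big(\sup_{s\le t}\|\mathcal C_s\|\ge2\Big)\le e^{-1/(Ct)}\qquad\text{for }t\le\frac1{C\log^2p}.
\]
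\end{thm}

A Poincar\'e inequality implies exponential concentration \cite{GM}. Under Hypothesis \ref{H1}, every $1$-Lipschitz function $F$ on $\HN$ thus satisfies $\PP(|F-\E F|\ge t)\le Ce^{-ct\sqrt N}$. In particular,
\begin{equation}\label{conc}
\PP(F\ge s)\ge1/4\quad\Longrightarrow\quad\PP(F\le s-t)\le Ce^{-ct\sqrt N}.
\end{equation}
This applies to each eigenvalue, to $\|X\|$ and to $\dist(x,\Sp X)$. We have also used that, for Lipschitz $\varphi$, the map $X\mapsto\varphi(X)$ has the same Lipschitz constant as $\varphi$ for the norm $\|\cdot\|_2$.

\subsection{A bound on the operator norm}

\begin{lemma}\label{norm}
Under Hypothesis \ref{H1}, $\E\|X\|\le C$. Hence $\PP(\|X\|>R_0)\le\min\{1/2,Ce^{-c\sqrt N}\}$ for a universal constant $R_0$.
\end{lemma}

\begin{proof}
By Theorem \ref{KLS}, after centering and rescaling we may assume that $\E X=0$ and that the Poincar\'e constant is at most $1/N$. Since $\E\|X\|_2^2\le N$, we may assume that $N$ is large. Put $m_k=\|\E|X|^k\|$. We show by induction that, for a large universal constant $K\ge8$,
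\begin{equation}\label{ind}
m_{2p}\le K^{2p}(2p+1)^{-3},\qquad0\le p\le\lceil\log N\rceil .
\end{equation}
Assume this up to $p-1$. Since $m_k^2\le m_{k-1}m_{k+1}$, we have $m_k\le b_k:=2K^k(k+1)^{-3}$ for all $k\le2p-2$.

Let $(\lambda_i,u_i)$ be the eigenvalues and eigenvectors of $X$, and let $u$ be a unit vector. The squared gradient of $X\mapsto X^pu$ equals
\[
\sum_{i,j}\Big(\sum_{k=0}^{p-1}\lambda_i^k\lambda_j^{p-1-k}\Big)^2|\langle u_j,u\rangle|^2 .
\]
The Poincar\'e inequality therefore gives
\[
\E|X^pu|^2\le\|\E X^p\|^2+\sum_{k+l=2p-2}(1+k\wedge l)\,\E\big[\tr|X|^k\,\langle u,|X|^lu\rangle\big].
\]
For $1\le k\le2p-2$, the function $(\tr|X|^k)^{1/k}$ is $1$-Lipschitz and has mean at most $b_k^{1/k}$, and $b_k\ge1$. Outside an event of probability $Ce^{-cN^{1/4}}$, we thus have $\tr|X|^k\le(1+N^{-1/4})^kb_k\le2b_k$ for all these $k$. The exceptional event contributes at most $1$ to the sum, because $\E\|X\|^{4p}\le N^{4p}$. Hence
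\[
m_{2p}\le\|\E X^p\|^2+2\sum_{k+l=2p-2}(1+k\wedge l)\,b_kb_l+1\le\|\E X^p\|^2+CK^{2p-2}(2p+1)^{-3}.
\]
The term $\|\E X^p\|^2$ is zero for $p=1$, at most $3^{-6}K^4$ for $p=2$, and at most $b_p^2$ for $p\ge3$. In each case it is at most half of the right side of \eqref{ind}. The induction closes if $K^2\ge2C$.

Taking $p=\lceil\log N\rceil$ gives $\E\|X\|\le(Nm_{2p})^{1/2p}\le CK$. The tail bound follows from concentration.
\end{proof}

\begin{lemma}\label{normalize}
Assume Hypothesis \ref{H1}. There is a universal constant $R_1$ such that, conditionally on $\{\|X\|\le R_0\}$, the matrix $X/R$ satisfies Hypothesis \ref{H2} for every $R\ge R_1$.
\end{lemma}

\begin{proof}
The event is convex and has probability at least $1/2$. The conditional law is therefore log-concave, with covariance at most $2/N$. Theorem \ref{KLS} concludes.
\end{proof}

\subsection{Examples}\label{examples}

\emph{Concentration is not enough.}
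Let $X=W+2ww^T$, where $W$ is a GOE matrix with limiting spectrum $[-2,2]$ and $w$ is independent and uniform on the unit sphere. This matrix satisfies Poincar\'e and logarithmic Sobolev inequalities with constants $O(1/N)$. All the matrices $\rho(J)$ are scalar, so $\|\rho([9/4,11/4])\|\to0$. Yet the largest eigenvalue tends to $5/2$ \cite{BGN}. Log-concavity cannot be replaced by these inequalities in Theorem \ref{main}.

\medskip\noindent\emph{Isotropic log-concave data can have outliers.}
Let $Y_0$ be uniform on the unit ball of the operator norm on real $n\times n$ matrices, rescaled to be isotropic. Its squared singular values form a Jacobi ensemble. The spectral measure of $Y_0Y_0^T/n$ tends to the arcsine law on $[0,2]$, and its norm tends to $2$. Let $Y$ be obtained by appending an independent standard Gaussian column. Then $Y$ is isotropic and log-concave, and $Z$ is a rank one perturbation of $Y_0Y_0^T/n$.

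By \cite{BGN}, $Z$ has an outlier at the solution of $\sqrt{\lambda(\lambda-2)}=1$, namely $1+\sqrt2$. Its right singular vector has a macroscopic last coordinate, in accordance with Theorem \ref{main}. Since $Y$ is invariant under left rotations, symmetry on one side only does not suffice in Corollary \ref{wishart}.

\medskip\noindent\emph{Models with a finite symmetry group.}
Let $Y$ be uniform on the unit ball of a matrix norm which is invariant under signed permutations of rows and of columns, such as an $\ell_p\to\ell_q$ norm or the $\ell_\infty\to\ell_1$ norm. After rescaling $Y$ is isotropic, so Corollary \ref{wishart} applies when the dimensions are comparable.

Next let $\Pi$ be a uniform doubly stochastic $n\times n$ matrix, and let $Y$ be the restriction of $n\Pi$ to vectors of zero sum. By symmetry $Y$ is centered and has a scalar covariance. This covariance is at most $4$, because the entries of $\Pi$ are nonnegative and log-concave with mean $1/n$, and hence have variance at most $1/n^2$. The limiting singular value distribution is the quarter-circle law on $[0,2]$ \cite{CDS}. Corollary \ref{wishart} then shows that the second singular value of $\sqrt n\,\Pi$ tends to $2$ almost surely.

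\end{document}
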